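\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ui}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\artanh}{artanh}

\title{\bfseries Optimal dimension-independent Schatten rates of averaging iterations for the Karcher mean: a study via the trade-off between rank and norm}
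\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ferri, Loi, Serra-Capizzano and Tento proved dimension-independent estimates, in normalized Schatten $p$-norms, for the additive Richardson iteration for the Karcher mean of matrices with spectra in $[a,b]$. For $p\ge2$ and large $R=\log(b/a)$, their decay exponent per step is about $1/(4pR)$. We determine how far such estimates can be improved by iterations that access the inputs only through sums over them, uniformly in the order and in the number of the inputs. When the condition numbers of the inputs relative to their mean are at most $e^L\le b/a$, we find the optimal asymptotic factor per pass in closed form for every finite $p$. For the same class we find the exact trade-off between the low-rank and the small-norm part of the error. Under the spectral bounds alone, we find the optimal factor for $p\le2$, and for fixed $p>2$ we show that the optimal exponent is $4\sqrt{2(p-1)}/(p\sqrt R)+O(R^{-3/2})$. The lower bounds come from inputs built on layered graphs. The upper bounds hold in exact arithmetic and use Chebyshev polynomials of intervals that are shorter than the spectral interval.
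\end{abstract}

\section{Introduction}
Let $A_1,\ldots,A_k$ be Hermitian positive definite (HPD) matrices of order $m$ with $aI\preceq A_i\preceq bI$, let $G$ be their Karcher mean, and put $R=\log(b/a)$. The main estimate of \cite[Theorem~1]{FLST} says that the additive Richardson iteration, with the largest step allowed there, satisfies
\begin{equation}\label{eq:source}
m^{-1/p}\|X_\nu-G\|_p\le bR\Bigl(1-\frac1{2+4R}\Bigr)^{\nu/\max\{2,p\}},\qquad 1\le p<\infty .
\end{equation}
The right-hand side depends on neither $m$ nor $k$. The error is therefore a matrix of small relative rank plus a matrix of small norm. In the language of \cite{GS17}, the iterates form an approximating class of sequences (a.c.s.), and this is how \cite{FLST} identifies the symbol of the Karcher mean of generalized locally Toeplitz (GLT) sequences.

We ask for the smallest factor that can replace the one in \eqref{eq:source} if the iteration may be changed. We count \emph{passes} over the inputs. In one pass a method obtains sums over $i$ of expressions in $A_i$ and in matrices that it already knows (Section~\ref{sec:passes}). A Richardson step is one pass.

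\paragraph{Novelty of the results.}
Suppose that each $G^{-1/2}A_iG^{-1/2}$ has condition number at most $e^L$, where $0<L\le R$. Put
\begin{equation}\label{eq:parameters}
\kappa=\frac L2\coth\frac L2,\qquad
\gamma=\frac{\kappa-1}{\kappa+1},\qquad
\sigma_p=\max\Bigl\{0,1-\frac2p\Bigr\},\qquad
\tau=\sqrt{\frac{1-\gamma^2}{1-\sigma_p^2\gamma^2}}.
\end{equation}
Theorem~\ref{th:main} shows that, for $1\le p<\infty$, the optimal asymptotic factor per pass, uniformly in $m$ and $k$, is
\begin{equation}\label{eq:rho}
\rho_p(L)=\Bigl(\frac{1-\tau}{1+\tau}\Bigr)^{1/2}
\Bigl(\frac{1+\sigma_p\tau}{1-\sigma_p\tau}\Bigr)^{\sigma_p/2}.
\end{equation}
For $p\le2$ this is the Chebyshev factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and for $p\ge2$ it increases strictly with $p$. Thus the change of behavior at $p=2$ in \eqref{eq:source} belongs to the problem itself.

Theorem~\ref{th:acs} gives the a.c.s.\ form of the result on the same class. For $\rho_2(L)<y<\gamma$, one can guarantee an error of relative rank $O(x^\nu)$ plus norm $O(y^\nu)$ if $x$ is larger than
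\[
\frac{\gamma-y}{y(1-\gamma y)},
\]
and one cannot if $x$ is smaller.

Theorem~\ref{th:full} assumes only the spectral bounds of \cite{FLST}. For $p\le2$ the optimal factor is then $\rho_2(R)$. At $R=10$ it is about $0.382$, against $0.988$ in \eqref{eq:source}. For fixed $p>2$ and $R\to\infty$, the optimal decay exponent is asymptotic to $4\sqrt{2(p-1)}/(p\sqrt R)$. This is $\sqrt{p-1}$ times what one obtains by interpolating the optimal Frobenius estimate with a uniform spectral bound, which is the way $p>2$ is treated in \cite{FLST}.

\paragraph{Technical content.}
The slow inputs live on a graph whose layers shrink geometrically. A perturbation of the first layer crosses one layer per pass. Faster shrinking preserves more of its amplitude but leaves fewer coordinates to carry it, and each $p$ selects a ratio.

For the upper bound we use the Chebyshev polynomial of an interval that is too short for the spectrum of the Hessian. The resulting iteration may diverge in norm. We prove that it is nevertheless accurate outside a subspace of exponentially small relative dimension (Lemma~\ref{lem:chebyshev}). The proof uses a Cauchy integral along which the Schatten index varies from point to point. The results for intervals of different lengths are then merged into one iterate.

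\paragraph{Matrix means and their computation.}
The Richardson iteration is due to Bini and Iannazzo \cite{BI13}, whose local analysis already involves the condition numbers of the inputs relative to $G$. Other iterations are studied in \cite{IP18,Zhang}. The Hessian formula used below appears in \cite{FLST}, and our starting phase uses the contraction behind the power means of Lim and P\'alfia \cite{LP12}. Eigenvalue clipping is used in \cite{Afham} to obtain dimension-independent rates for the Bures--Wasserstein barycenter.

\paragraph{Acceleration, lower bounds and related results.}
In the Riemannian distance, which corresponds to $p=2$, acceleration is eventually possible \cite{AS20}. The obstructions in \cite{HM,CB} concern the initial phase for general geodesically convex functions. Chain-shaped hard instances are classical \cite{Nesterov}, and counting passes resembles counting communication rounds \cite{ArS}. Goyal and Grand-Cl\'ement \cite{GG} accelerate value computation for reversible chains and prove a sup-norm lower bound for general Markov decision processes. Chebyshev polynomials of a reversible Markov operator, on the full interval $[-1,1]$, are the tool of Carne \cite{Carne}.

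Lemma~\ref{lem:range} is a bounded-generator version of the sector estimates of Liskevich and Perelmuter \cite{LiP} and Kriegler \cite{Kriegler}. The reduction to a two-point inequality comes from that line of work; see also \cite{HKV}. We are not aware of an earlier determination of the optimal rate for $2<p<\infty$.

\paragraph{Organization of the work.}
Section~\ref{sec:prelim} defines the input classes and the methods. Section~\ref{sec:main} proves the optimality of \eqref{eq:rho}. Section~\ref{sec:acs} treats the a.c.s.\ trade-off and the full class of \cite{FLST}, and Section~\ref{sec:end} lists open questions.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
For a complex matrix $U$ of order $m$, let $s_1(U)\ge\dots\ge s_m(U)$ be the singular values, $\|U\|_r$ the Schatten norms and $\|U\|=\|U\|_\infty$. We write $\langle U,U'\rangle=\tr(U^*U')$ and
\[
\|U\|_{(j)}=\frac1j\sum_{l\le j}s_l(U),\qquad
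[U]_p=\max_{1\le j\le m}\,(j/m)^{1/p}\|U\|_{(j)} .
\]
Both are unitarily invariant norms and are at most $\|U\|$. We will use
\begin{gather}
\|U\|_{(j)}\le j^{-1/r}\|U\|_r,\qquad \|U\|_r\le(\rank U)^{1/r}\|U\|\qquad(1\le r\le\infty),\label{eq:holder}\\
s_j(U)\le(m/j)^{1/p}[U]_p,\qquad
m^{-1/p}\|U\|_p\le(1-p/p')^{-1/p}[U]_{p'}\qquad(p<p').\label{eq:weak}
\end{gather}
The symbol $\ui{\cdot}$ denotes any unitarily invariant norm. A linear map that is contractive for $\|\cdot\|_1$ and $\|\cdot\|$ is contractive for $\ui{\cdot}$. This follows from the formula $j\|U\|_{(j)}=\min_{U'}(\|U'\|_1+j\|U-U'\|)$ and Fan dominance \cite[Section~IV.2]{Bhatia}.

For Hermitian $F$, put $\osc F=\lambda_{\max}(F)-\lambda_{\min}(F)$ and $\ad_FU=FU-UF$. The map $\ad_F$ is self-adjoint, and $\ui{\ad_FU}\le(\osc F)\ui{U}$. Finally, $T_n$ is the Chebyshev polynomial, $T_n(\cosh\zeta)=\cosh n\zeta$.

\subsection{The Karcher mean and the input classes}
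Fix $0<a<b$ and $R=\log(b/a)$. Let $\cC$ be the class of all inputs $(A_1,\ldots,A_k)$ with $aI\preceq A_i\preceq bI$, for all $k$ and $m$. The \emph{residual} at an HPD matrix $X$ is
\[
W(X)=\frac1k\sum_{i=1}^kX^{1/2}\log\bigl(X^{-1/2}A_iX^{-1/2}\bigr)X^{1/2}.
\]
The Karcher mean $G$ is the unique HPD zero of $W$. From \cite[Theorem~1]{FLST} we take two facts: $aI\preceq G\preceq bI$, and the Richardson step $X\mapsto X+tW(X)$ preserves the bounds $aI\preceq X\preceq bI$ when $0<t\le1/(2+4R)$.

Put $B_i=\log(G^{-1/2}A_iG^{-1/2})$, so that $\sum_iB_i=O$. Let $\cC_L$ consist of the inputs in $\cC$ with $\osc B_i\le L$ for all $i$. Since $\|B_i\|\le R$, we have $\cC=\cC_{2R}$.

\subsection{Passes over the inputs}\label{sec:passes}
\begin{definition}
Given an input, let $\cK_0=\C I$. Let $\cK_{\nu+1}$ be the $*$-algebra generated by $\cK_\nu$ and all the sums
\begin{equation}\label{eq:words}
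\sum_{i=1}^kY_0A_iY_1A_i\cdots A_iY_l,\qquad l\ge1,\quad Y_0,\ldots,Y_l\in\cK_\nu .
\end{equation}
An \emph{averaging iteration} is any rule producing $X_\nu\in\cK_\nu$. For $\cS\subseteq\cC$, the best error after $\nu$ passes is
\[
e_{\nu,p}(\cS)=\sup_{\text{\rm inputs in }\cS}\ \min_{X\in\cK_\nu}m^{-1/p}\|X-G\|_p .
\]
\end{definition}
On finitely many spectra every function agrees with a polynomial. Hence inverses, roots and logarithms may appear inside the sums, and $W(X)\in\cK_{\nu+1}$ for HPD $X\in\cK_\nu$. Scalar coefficients are unrestricted and may even depend on $G$. The definition covers Richardson and Riemannian gradient steps with any step-size rule \cite{BI13,IP18}, their momentum variants, and the iteration of \cite{Zhang}, when started from a multiple of $I$. Starting from the arithmetic mean costs one more pass.

Our upper bounds need much less. A \emph{residual method} is an averaging iteration that reads the input only by evaluating $W$, with a number of evaluations per pass bounded independently of $m$, $k$ and $\nu$. The evaluation points of a pass are computed from the results of earlier passes and lie in the unital $*$-algebra that these results generate. Arithmetic is exact.

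\subsection{The convergence factor}
For any $L>0$ we use \eqref{eq:parameters} and \eqref{eq:rho}, writing $\kappa(L)$ when needed. For $h\ge0$ define $\eta(h)>0$ by
\[
\cosh\eta(h)=\gamma^{-1}\cosh h .
\]
Then $\tanh^2\eta=1-\gamma^2+\gamma^2\tanh^2h$ and $\eta'=\tanh h/\tanh\eta$. So $\eta'$ increases strictly from $0$ to $1$. At the point where $\eta'=\sigma_p$ we have $\tanh\eta=\tau$ and $\tanh h=\sigma_p\tau$. Consequently
\begin{equation}\label{eq:legendre}
\rho_p(L)=\max_{h\ge0}e^{\sigma_ph-\eta(h)} .
\end{equation}
In particular, $\rho_p(L)<1$ is continuous in $(p,L)$ and increasing in $L$. The function $e^{h-\eta(h)}$ increases strictly from $\rho_2(L)$ to $\gamma$. Since $1-\gamma^2=4\kappa/(\kappa+1)^2$, for fixed $p\ge2$ and $\kappa\to\infty$ we get
\begin{equation}\label{eq:asymptotic}
\log\frac1{\rho_p(L)}=\artanh\tau-\sigma_p\artanh(\sigma_p\tau)
=\frac{4\sqrt{p-1}}{p\sqrt\kappa}+O_p(\kappa^{-3/2}).
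\end{equation}

\section{The optimal dimension-independent Schatten rate}\label{sec:main}
We state the main theorem first. Its proof follows the construction of the slow inputs and the estimates needed for the matching method.

\begin{theorem}\label{th:main}
Let $0<L\le R$ and $1\le p<\infty$. Then
\[
\lim_{\nu\to\infty}e_{\nu,p}(\cC_L)^{1/\nu}=\rho_p(L).
\]
More precisely:
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $0<\rho<\rho_p(L)$, there are $k$ and $c>0$ such that, for every $\nu\ge1$, some input in $\cC_L$ made of $k$ real symmetric matrices satisfies $m^{-1/p}\|X-G\|_p\ge c\rho^\nu$ for all $X\in\cK_\nu$. For $p\le2$ one can take $k=4$.
\item If $\rho>\rho_p(L)$, there are a residual method and a constant $C$, depending only on $a,b,L,p,\rho$, such that $m^{-1/p}\|X_\nu-G\|_p\le C\rho^\nu$ for all $\nu$ and all inputs in $\cC_L$.
\end{enumerate}
\end{theorem}

\subsection{A family of slow inputs}
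\begin{proposition}\label{prop:slow}
Let $0<L\le R$, let $d_+\ge d_-\ge1$ be integers, put $e^{2h}=d_+/d_-$, and let $0<y<e^{h-\eta(h)}$. There is $c>0$ with the following property. For every $\nu\ge1$ there is an input in $\cC_L$, made of $2(d_++d_-)$ real symmetric matrices, such that for every $X\in\cK_\nu$ at least $e^{-2h\nu}m/(2\nu+2)$ singular values of $X-G$ are at least $cy^\nu$.
\end{proposition}

\begin{proof}
By scaling we may assume $ab=1$.

\emph{Parameters.} Put $d=d_++d_-$ and $q=d_+/d=e^h/(2\cosh h)$. The function $t\mapsto q/t+(1-q)t$ decreases strictly on $(0,1]$ and equals $1/\gamma$ at $t=e^{h-\eta(h)}$. Hence $\lambda=(q/y+(1-q)y-1)^{-1}$ satisfies
\begin{equation}\label{eq:lambda}
0<\lambda<\frac{\kappa-1}2,\qquad 1+(1-q)\lambda(1-y)=q\lambda\frac{1-y}y .
\end{equation}
Choose $0<w<L/2$ with $(w\coth w-1)/2>\lambda$, and define
\[
\varphi(s)=\frac{\ell\cosh w}{\sinh\ell}\sinh\frac s2-\frac s2,
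\qquad\text{where }\ell>0,\quad\cosh\ell=\cosh w\cosh\frac s2 .
\]
This function is smooth and odd, and $\varphi'(0)=(w\coth w-1)/2$. Fix $\epsilon>0$ so small that
\[
\varphi(s)\ge\lambda s\ \text{ on }[0,\epsilon],\qquad 2w+\epsilon\le L,\qquad \lambda\epsilon/y\le w .
\]
None of these choices depends on $\nu$.

\emph{A scalar recurrence.} We construct $x_0,\ldots,x_\nu$ and $f_0,\ldots,f_{\nu+1}$ with $x_\nu=\epsilon y^\nu$, $f_{\nu+1}=0$ and
\begin{gather}
qf_j=x_j+(1-q)f_{j+1}\quad(0\le j\le\nu),\qquad f_j=\varphi(x_{j-1}-x_j)\quad(1\le j\le\nu),\label{eq:recurrence}\\
0\le x_j\le\epsilon y^j,\qquad 0\le f_j\le\lambda\epsilon(1-y)y^{j-1}.\label{eq:recbounds}
\end{gather}
Suppose that $x_j$ and $f_{j+1}$ are given and satisfy \eqref{eq:recbounds}. The first equation defines $f_j$, and its bound follows from \eqref{eq:lambda}. If $j\ge1$, then $f_j/\lambda\le\epsilon$, so $\varphi(s)=f_j$ for some $s\in[0,f_j/\lambda]$. We put $x_{j-1}=x_j+s\le\epsilon y^{j-1}$. This completes the induction. Note that $f_0\le w$.

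\emph{The inputs.} Take disjoint layers $Q_0,\ldots,Q_\nu$ with $|Q_j|=d_+^{\nu-j}d_-^j$. Since $d_-|Q_j|=d_+|Q_{j+1}|$, we can join consecutive layers so that each vertex of $Q_j$ has $d_-$ edges to $Q_{j+1}$ and each vertex of $Q_{j+1}$ has $d_+$ edges to $Q_j$. Multiple edges are allowed. The graph is bipartite and its degrees are at most $d$. By K\H{o}nig's theorem \cite[Chapter~20]{Schrijver}, its edges split into $d$ matchings, which we call colors.

Index the coordinates by two disjoint copies of this colored graph, so that $m\le2(\nu+1)d_+^\nu$. Let $S_\alpha$ be the adjacency matrix of color $\alpha$. Let $D_\alpha$ be the diagonal projection onto the vertices of $Q_0$, \emph{in the first copy only}, that have no edge of color $\alpha$. The inputs are
\[
A_{\alpha,\pm}=\exp(\pm wS_\alpha+f_0D_\alpha),\qquad \alpha=1,\ldots,d .
\]
Each has a $2\times2$ block for every edge of its color and a $1\times1$ block for every other vertex. Its spectrum lies in $[e^{-w},e^w]\subset[a,b]$.

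\emph{The mean.} Let $G$ be diagonal, equal to $e^{x_j}$ on $Q_j$ in the first copy and to $1$ in the second copy. Consider an edge of color $\alpha$ at whose endpoints $G$ equals $e^x$ and $e^{x'}$, and put $s=x-x'$. The corresponding block of $G^{-1/2}A_{\alpha,\pm}G^{-1/2}$ is $e^{-(x+x')/2}M$, where
\[
M=\begin{pmatrix}e^{-s/2}\cosh w&\pm\sinh w\\ \pm\sinh w&e^{s/2}\cosh w\end{pmatrix}.
\]
The eigenvalues of $M$ are $e^{\ell}$ and $e^{-\ell}$, so $\log M=\frac{\ell}{\sinh\ell}(M-(\cosh\ell)I)$. The logarithm of the block therefore has first diagonal entry $-x-\varphi(s)$, and its off-diagonal entries cancel between the two signs.

It follows that the average of the $2d$ logarithms is diagonal. It vanishes in the second copy. In the first copy its value on $Q_j$ is $-x_j+qf_j-(1-q)f_{j+1}$. For $j=0$ the term $qf_0$ comes from the $d_+$ missing colors, and for $j=\nu$ we use $f_{\nu+1}=0$. By \eqref{eq:recurrence} this value is zero, so $G$ is the Karcher mean. Its condition number is at most $e^\epsilon$. Hence $\osc B_i\le2w+\epsilon\le L$.

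\emph{The algebras.} Let $\cD_n$ be the $*$-algebra of diagonal matrices that are constant on each layer of each copy and agree on the two copies of $Q_j$ for all $j\ge n$. We claim that $\cK_n\subseteq\cD_n$. This holds for $n=0$.

Consider a sum \eqref{eq:words} with $Y_0,\ldots,Y_l\in\cD_n$. On each edge block, the terms for the two signs are conjugate by $\operatorname{diag}(1,-1)$, so their sum is diagonal. Its entry at an endpoint depends only on the values of the $Y$'s there and at the other endpoint. Thus \eqref{eq:words} is diagonal and constant on layers. For $j\ge1$, its value on $Q_j$ is given in both copies by the same function of the values of the $Y$'s on $Q_j$ and on the adjacent layers. So it belongs to $\cD_{n+1}$, which proves the claim.

Every $X\in\cK_\nu$ is therefore diagonal and has the same value on both copies of $Q_\nu$. There $G$ equals $e^{x_\nu}$ and $1$, respectively. At least $d_-^\nu\ge e^{-2h\nu}m/(2\nu+2)$ diagonal entries of $X-G$ thus have modulus at least $x_\nu/2=\epsilon y^\nu/2$.
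\end{proof}

\subsection{Auxiliary estimates}
We turn to the upper bound. Put $\psi(t)=\frac t2\coth\frac t2-1$, with $\psi(0)=0$, so that $\psi(L)=\kappa-1$. On complex matrices of order $m$ define
\[
\cH=I+\frac1k\sum_{i=1}^k\psi(\ad_{B_i}),\qquad
\cJ U=G^{1/2}\,\cH(G^{-1/2}UG^{-1/2})\,G^{1/2},
\]
and
\[
\cP_L=I-\frac2{\kappa(L)-1}(\cH-I).
\]
The operator $\cH$ is the Riemannian Hessian at the mean. It is self-adjoint and preserves Hermitian matrices. The first lemma linearizes the residual.

\begin{lemma}\label{lem:linear}
There is $C=C(a,b)$ such that, for inputs in $\cC$ and $\frac a2I\preceq X,Y\preceq2bI$,
\[
\ui{W(X)-W(Y)+\cJ(X-Y)}\le C\max\{\|X-G\|,\|Y-G\|\}\,\ui{X-Y}.
\]
\end{lemma}

\begin{proof}
Let $g(z)=-z\log z$. The $i$th summand of $kW(X)$ is
\[
A_i\,g(A_i^{-1}X)=\frac1{2\pi\ii}\oint g(z)\,A_iM_XA_i\dd z,\qquad M_X=(zA_i-X)^{-1},
\]
on a fixed contour around $[a/(2b),2b/a]$ in the right half-plane. On the contour, $\|M_X\|$ is bounded in terms of $a,b$, and $M_X-M_Y=M_X(X-Y)M_Y$. In particular $\|M_X-M_G\|\le C\|X-G\|$. Replacing the two outer factors by $M_G$ proves the inequality with $-DW(G)$ in place of $\cJ$.

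By congruence, it suffices to compute $DW(G)$ when $G=I$. In an eigenbasis of $B_i$, the derivative of the $i$th summand multiplies the entry associated with eigenvalues $x,x'$ by
\[
\frac{g(e^{-x})-g(e^{-x'})}{e^{-x}-e^{-x'}}=\frac{x+x'}2-1-\psi(x-x'),
\]
extended by continuity to $x=x'$. The first term contributes $(B_iU+UB_i)/2$, which sums to zero over $i$. Thus $DW(G)=-\cJ$.
\end{proof}

The next lemma supplies a starting point at which this linearization is accurate.

\begin{lemma}\label{lem:start}
For each $\varepsilon>0$ there are $t$ and $\nu_0$, depending only on $a,b,\varepsilon$, such that for every input in $\cC$, $\nu_0$ Richardson steps of size $t$ from $bI$ give a matrix $Z$ with $aI\preceq Z\preceq bI$ and $\|Z-G\|\le\varepsilon$.
\end{lemma}

\begin{proof}
Let $0<t\le1/(2+4R)$, so that the iterates stay between $aI$ and $bI$. Write $X_+=X+tW(X)$. As in \cite{LP12}, the map
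\[
\Phi(X)=\frac1k\sum_iX^{1/2}(X^{-1/2}A_iX^{-1/2})^tX^{1/2}
=\frac1k\sum_iA_i^{1/2}(A_i^{-1/2}XA_i^{-1/2})^{1-t}A_i^{1/2}
\]
preserves the order and is homogeneous of degree $1-t$. For $|s|\le tR\le1/4$ we have $1+s\le e^s\le e^{2t^2R^2}(1+s)$. Hence $X_+\preceq\Phi(X)\preceq e^{2t^2R^2}X_+$, both for the iterates and for $G=G_+$.

So $e^{-d}G\preceq X\preceq e^dG$ implies the same bounds for $X_+$ with $d$ replaced by $(1-t)d+2t^2R^2$. After $\nu$ steps they hold with $d=(1-t)^\nu R+2tR^2$, and then $\|X-G\|\le b(e^d-1)$. Choose $t$ small and then $\nu_0$ large.
\end{proof}

We now bound the resolvent of $\cP_L$ in every Schatten norm of index at least two. For $0\le\sigma\le1$, let $\Omega_\sigma$ be the closed convex hull of
\[
\Bigl\{\frac{\cosh(\sigma g+\ii\theta)}{\cosh g}:\ g,\theta\in\mathbb R\Bigr\}.
\]
This set is symmetric about both axes and contains $\Omega_0=[-1,1]$. It is contained in $\Omega_1$, which is the closed unit disc.

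\begin{lemma}\label{lem:range}
Let $L>0$, let the input belong to $\cC_L$, and let $2\le r\le\infty$ and $\sigma=1-2/r$. Then $\cP_L$ has spectrum in $[-1,1]$, and
\begin{equation}\label{eq:resolvent}
\|(z-\cP_L)^{-1}U\|_r\le\frac{\|U\|_r}{\dist(z,\Omega_\sigma)}\qquad(z\notin\Omega_\sigma).
\end{equation}
Moreover, $\ui{\cH U}\le\kappa\ui{U}$ and $\ui{\cH^{-1}U}\le\ui{U}$.
\end{lemma}

\begin{proof}
Put $\phi_t(x)=\tanh\frac{x-t}2$. We have $\int_{\mathbb R}(\phi_t(x)-\phi_t(x'))\dd t=2(x-x')$ and
\[
1-\phi_t(x)\phi_t(x')=\coth\frac{x-x'}2\,\bigl(\phi_t(x)-\phi_t(x')\bigr).
\]
Thus $\int(1-\phi_t(x)\phi_t(x'))\dd t=4+4\psi(x-x')$, also when $x=x'$. Expanding the square gives
\begin{equation}\label{eq:integral}
\psi(x-x')=\frac18\int_{\mathbb R}\bigl(\phi_t(x)-\phi_t(x')\bigr)^2\dd t,
\qquad
\psi(\ad_B)=\frac18\int_{\mathbb R}\ad_{\phi_t(B)}^2\dd t .
\end{equation}
Since $\phi_t$ is increasing, the first identity also gives
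\begin{equation}\label{eq:osc}
\frac18\int_{\mathbb R}\bigl(\osc\phi_t(B_i)\bigr)^2\dd t=\psi(\osc B_i)\le\kappa-1 .
\end{equation}
This proves $\ui{\cH U}\le\kappa\ui U$.

Let $r<\infty$. Take a full singular value decomposition $U=\sum_js_ju_jv_j^*$ with $\sum_js_j^r=1$, and put $J=\sum_js_j^{r-1}u_jv_j^*$. Then $\langle J,U\rangle=1$ and $|\langle J,U'\rangle|\le\|U'\|_r$ for all $U'$. For Hermitian $F$, set $\alpha_{jl}=u_j^*Fu_l$ and $\beta_{jl}=v_j^*Fv_l$. The moduli of these numbers are symmetric in $j,l$, so
\begin{align*}
\langle J,\ad_F^2U\rangle
&=\sum_{j,l}\overline{(\alpha_{jl}s_l^{r-1}-\beta_{jl}s_j^{r-1})}\,(\alpha_{jl}s_l-\beta_{jl}s_j)\\
&=\sum_{j,l}(s_j^r+s_l^r)\Bigl(\frac{|\alpha_{jl}|^2+|\beta_{jl}|^2}2-|\alpha_{jl}\beta_{jl}|\,\omega_{jl}\Bigr).
\end{align*}
Here $\omega_{jl}=0$ if $s_js_l=0$. Otherwise, with $\theta$ an argument of $\overline{\alpha_{jl}}\beta_{jl}$ and $e^g=(s_l/s_j)^{r/2}$,
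\[
\omega_{jl}=\frac{e^{\ii\theta}s_l^{r-1}s_j+e^{-\ii\theta}s_j^{r-1}s_l}{s_j^r+s_l^r}
=\frac{\cosh(\sigma g+\ii\theta)}{\cosh g}\in\Omega_\sigma .
\]
Now $2|\alpha\beta|\le|\alpha|^2+|\beta|^2$, and $\Omega_\sigma$ is convex and contains $0$. The sum is therefore a nonnegative combination of points of $1-\Omega_\sigma$, with total weight
\[
\sum_js_j^r\bigl(|Fu_j|^2+|Fv_j|^2\bigr)\le2\|F\|^2 .
\]
Subtracting a multiple of $I$ from $F$, we may assume $\|F\|=\frac12\osc F$. The convex set $1-\Omega_\sigma$ also contains $0$, so
\[
\langle J,\ad_F^2U\rangle\in\tfrac12(\osc F)^2(1-\Omega_\sigma).
\]
By \eqref{eq:integral} and \eqref{eq:osc}, $\langle J,(\cH-I)U\rangle\in\frac{\kappa-1}2(1-\Omega_\sigma)$, that is, $\langle J,\cP_LU\rangle\in\Omega_\sigma$. Hence
\[
\|(z-\cP_L)U\|_r\ge|z-\langle J,\cP_LU\rangle|\ge\dist(z,\Omega_\sigma).
\]
This proves \eqref{eq:resolvent} for $r<\infty$, and the case $r=2$ locates the spectrum. Letting $r\to\infty$ and using $\Omega_\sigma\subseteq\Omega_1$ gives the case $r=\infty$.

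Finally, $\cH=\frac{\kappa-1}2(\gamma^{-1}-\cP_L)$ and $\gamma^{-1}-1=2/(\kappa-1)$. So $\cH^{-1}$ is contractive in the spectral norm. By self-adjointness it is contractive in the trace norm, and hence in every unitarily invariant norm.
\end{proof}

\subsection{Chebyshev polynomials of a short interval}
The polynomial $T_n(z\cosh h)$ is bounded by one only on $[-1/\cosh h,1/\cosh h]$. The following estimate is the key to the upper bound. The ratio $e^{2hn}$ in it is the ratio between the first and the last layer in Proposition~\ref{prop:slow}, with $\nu=n$.

\begin{lemma}\label{lem:chebyshev}
For $h,\delta>0$ there is $C=C(h,\delta)$ such that, for all inputs in $\cC_L$ and all $n,j$,
\[
\|T_n(\cP_L\cosh h)U\|_{(j)}\le Ce^{(h+\delta)n}\|U\|
\qquad\text{whenever }\rank U\le e^{2hn}j .
\]
\end{lemma}

\begin{proof}
For $\xi>0$ let $E(\xi)$ be the ellipse $\{\cosh(\xi+\ii\theta)/\cosh h:\theta\in\mathbb R\}$. On it, $|T_n(z\cosh h)|\le e^{n\xi}$. For $0\le\vartheta\le\pi/2$, let $z(\xi,\vartheta)$ be the point of $E(\xi)$ with outer normal $e^{\ii\vartheta}$. It lies in the closed first quadrant, depends smoothly on $(\xi,\vartheta)$, and satisfies
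\begin{equation}\label{eq:support}
\re\bigl(e^{-\ii\vartheta}z(\xi,\vartheta)\bigr)=\frac{\sqrt{\sinh^2\xi+\cos^2\vartheta}}{\cosh h}.
\end{equation}
The same formula for the support function of an ellipse gives
\begin{equation}\label{eq:supportOmega}
\max_{\omega\in\Omega_\sigma}\re(e^{-\ii\vartheta}\omega)=\sup_{g\ge0}\frac{\sqrt{\sinh^2\sigma g+\cos^2\vartheta}}{\cosh g}.
\end{equation}

We choose $\vartheta$ so that this supremum is attained at $g=h$. The derivative of $\sinh^2\sigma g$ with respect to $\cosh^2g$ is $\sigma\sinh(2\sigma g)/\sinh(2g)$. It is nonincreasing in $g>0$, because $t\coth t$ increases for $t>0$. The tangent line at $g=h$ therefore gives
\begin{equation}\label{eq:tangent}
\sinh^2\sigma g+\beta(\sigma)\le\alpha(\sigma)\cosh^2g\qquad(g\ge0),
\end{equation}
where
\[
\alpha(\sigma)=\frac{\sigma\sinh2\sigma h}{\sinh2h},\qquad
\beta(\sigma)=\alpha(\sigma)\cosh^2h-\sinh^2\sigma h .
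\]
Taking $g=0$ shows that $\beta\le\alpha\le1$. Also $\beta(0)=0$ and $\beta(1)=1$. Let $\underline\sigma$ be the largest zero of $\beta$ in $[0,1]$, and for $\underline\sigma\le\sigma\le1$ set
\[
\vartheta_\sigma=\arccos\sqrt{\beta(\sigma)},\qquad z_\sigma=z(\sigma h+\delta,\vartheta_\sigma).
\]
By \eqref{eq:supportOmega} and \eqref{eq:tangent}, $\re(e^{-\ii\vartheta_\sigma}\omega)\le\sqrt{\alpha(\sigma)}$ on $\Omega_\sigma$. By \eqref{eq:support}, $\re(e^{-\ii\vartheta_\sigma}z_\sigma)>\sqrt{\alpha(\sigma)}$. Compactness gives $d=d(h,\delta)>0$ with $\dist(z_\sigma,\Omega_\sigma)\ge d$ for all these $\sigma$.

The arc $\sigma\mapsto z_\sigma$ is rectifiable, since the analytic function $\beta$ is piecewise monotone. It joins the positive imaginary axis to the positive real axis within the first quadrant, and it avoids $[-1,1]$. Together with its reflections in the axes, it forms a closed curve $\Gamma$ that winds once around $[-1,1]$ and depends only on $h,\delta$. Thus
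\[
T_n(\cP_L\cosh h)U=\frac1{2\pi\ii}\oint_\Gamma T_n(z\cosh h)\,(z-\cP_L)^{-1}U\dd z .
\]
At $z_\sigma$ and its reflections, apply \eqref{eq:holder} and \eqref{eq:resolvent} with $r=2/(1-\sigma)$:
\[
\|(z-\cP_L)^{-1}U\|_{(j)}\le d^{-1}(\rank U/j)^{1/r}\|U\|\le d^{-1}e^{(1-\sigma)hn}\|U\|.
\]
At the same points $|T_n(z\cosh h)|\le e^{(\sigma h+\delta)n}$. The integrand is thus bounded by $d^{-1}e^{(h+\delta)n}\|U\|$ on all of $\Gamma$.
\end{proof}

We record the form in which this estimate will be used.

\begin{definition}
Let $2<p<\infty$ and $\cS\subseteq\cC$. A number $\rho\in(0,1)$ is \emph{$p$-admissible} for $\cS$ if there is $C$ with the following property. For all $n\ge1$ and $u>0$ there is a real polynomial $\pi_{n,u}$ of degree at most $n$, with $\pi_{n,u}(0)=1$ and all zeros in $[1,\infty)$, such that for all inputs in $\cS$
\begin{equation}\label{eq:admissible}
\|\pi_{n,u}(\cH)U\|_{(j)}\le C\rho^nu^{1/p}\|U\|\qquad\text{whenever }\rank U\le uj .
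\end{equation}
\end{definition}

\begin{lemma}\label{lem:admissible}
Let $2<p<\infty$, $L>0$, $\mu\ge0$ and $h_0=p\log(1/\rho_p(L))$. Suppose that $\cP_L$ has spectrum in $[-1,1]$ for all inputs in $\cS$. Suppose also that, for all $0<h\le h_0$ and $\delta>0$, the estimate of Lemma~\ref{lem:chebyshev} holds uniformly on $\cS$ with $e^{(h+\mu+\delta)n}$ in place of $e^{(h+\delta)n}$. Then every $\rho\in(e^\mu\rho_p(L),1)$ is $p$-admissible for $\cS$.

In particular, every $\rho\in(\rho_p(L),1)$ is $p$-admissible for $\cC_L$.
\end{lemma}

\begin{proof}
For $h\ge0$ consider
\[
\pi^h(\lambda)=\frac{T_n\bigl((1-2\frac{\lambda-1}{\kappa-1})\cosh h\bigr)}{\cosh n\eta(h)} .
\]
It equals $1$ at $0$, its zeros lie in $(1,\kappa)$, and its denominator is at least $e^{n\eta(h)}/2$. Choose $0<\delta\le h_0/2$ with $e^{\mu+2\delta}\rho_p(L)\le\rho$, and let $\rank U\le uj$. Since $\cP_L$ is self-adjoint with spectrum in $[-1,1]$, \eqref{eq:holder} with $r=2$ gives
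\begin{equation}\label{eq:plain}
\|\pi^0(\cH)U\|_{(j)}\le2\rho_2(L)^nu^{1/2}\|U\|.
\end{equation}
So $\pi^0$ satisfies \eqref{eq:admissible} when $u\le1$. When $u\ge e^{h_0n}$, we have $\rho^nu^{1/p}\ge1$ and the constant polynomial $1$ works.

In the remaining case, let $h$ be the least multiple of $\delta$ with $u\le e^{2hn}$. Then $0<h\le h_0$, so only finitely many values of $h$ occur, whatever $n$ is. By \eqref{eq:legendre},
\[
e^{(h-\eta(h))n}\le\rho_p(L)^ne^{2hn/p}\le\rho_p(L)^ne^{\delta n}u^{1/p}.
\]
The hypothesis now gives \eqref{eq:admissible} for $\pi^h$. The last assertion is the case $\mu=0$, by Lemmas~\ref{lem:range} and~\ref{lem:chebyshev}.
\end{proof}

\subsection{The accelerated iteration}
The best polynomial in \eqref{eq:admissible} depends on $j$. We therefore compute one candidate correction for each $j$ and select a matrix that is compatible with all of them.

\begin{proposition}\label{prop:method}
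Let $2<p<\infty$, let $\rho$ be $p$-admissible for $\cS\subseteq\cC$, and let $\rho<\rho'<1$. There are a residual method and a constant $C'$ such that $[X_\nu-G]_p\le C'\rho'^{\,\nu}$ for all $\nu$ and all inputs in $\cS$.
\end{proposition}

\begin{proof}
We will fix a cycle length $n$ and then a radius $0<\varepsilon\le a/2$. The constants $C,C_1,C_2$ do not depend on $n$, $\varepsilon$ or the input. Compute $Z$ by Lemma~\ref{lem:start}. The ball $\mathcal B=\{X=X^*:\|X-Z\|\le\varepsilon\}$ contains $G$, and Lemma~\ref{lem:linear} applies on it. We describe a cycle of $n$ passes that maps $X\in\mathcal B$ to $X_+\in\mathcal B$.

\emph{Step 1: bounds for $\cJ$.} Congruence preserves rank, and the two congruences in the definition of $\cJ$ together cost at most a factor $b/a$ in norm. By Lemma~\ref{lem:range} with $L=2R$, the maps $\cJ$ and $\cJ^{-1}$ are thus bounded by $C$ in all unitarily invariant norms. With $K=1+\kappa(2R)$ we also obtain
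\begin{align}
\|\cJ^{-1}\pi_{n,u}(\cJ)U\|_{(j)}&\le C\rho^nu^{1/p}\|U\|&&\text{if }\rank U\le uj,\label{eq:good}\\
\|\cJ^{-1}\pi_{n,u}(\cJ)U\|_{(j)}&\le CK^n\|U\|_{(j)}&&\text{for all }U.\label{eq:crude}
\end{align}
For \eqref{eq:crude}, write $\pi_{n,u}$ as a product of factors $1-\lambda/\lambda_i$ with $\lambda_i\ge1$.

\emph{Step 2: splitting the residual.} The first pass computes $W(X)$ and $W(Z)$. If $W(X)=O$, then $X=G$ and we keep $X$. Otherwise put $F=W(X)/[W(X)]_p$. For $l\in\mathbb Z$, let $F_l$ be the spectral part of $F$ for the eigenvalues with modulus in $(2^{l-1},2^l]$. By \eqref{eq:weak},
\[
\|F_l\|\le2^l,\qquad \rank F_l\le2^{(1-l)p}m .
\]
Put $N=2\lceil n\log_2(K/\rho)\rceil$. For each residue class $c$ modulo $N$, let $F^c=\sum_{l\in c}F_l$. Then $F=\sum_cF^c$ and $[F^c]_p\le1$.

Fix $c$ and $j$, and write $t_j=(m/j)^{1/p}$. Let $l$ be an element of $c$ nearest to $\log_2t_j$, and let $\pi_j^c=\pi_{n,u}$ with $u=(2^{1-l}t_j)^p$. By \eqref{eq:good},
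\[
\|\cJ^{-1}\pi_j^c(\cJ)F_l\|_{(j)}\le2C\rho^nt_j .
\]
Every other $l'\in c$ has distance at least $N/2$ from $\log_2t_j$. Since $p>2$,
\[
\|F_{l'}\|_{(j)}\le2^{l'}\min\{1,(2^{1-l'}t_j)^p\}\le2^pt_j\,2^{-|l'-\log_2t_j|}.
\]
These terms sum to at most $2^{p+2}2^{-N/2}t_j$. As $K^n2^{-N/2}\le\rho^n$, estimate \eqref{eq:crude} gives
\begin{equation}\label{eq:class}
\|\cJ^{-1}\pi_j^c(\cJ)F^c\|_{(j)}\le C\rho^nt_j .
\end{equation}

\emph{Step 3: the candidates.} For Hermitian $U\ne O$ define
\[
\widehat\cJ(U)=\frac{W(Z)-W(Z+sU)}s,\qquad s=\varepsilon/\|U\|,
\]
and put $\widehat\cJ(O)=O$. Lemma~\ref{lem:linear} gives $[\widehat\cJ(U)-\cJ U]_p\le C\varepsilon[U]_p$. In the remaining $n-1$ passes we compute the iterates $\widehat\cJ^{\,i}(F^c)$ for $i<n$, with at most $N$ evaluations per pass. By induction, they differ from $\cJ^iF^c$ by at most $C(n)\varepsilon$ in $[\cdot]_p$.

Write $(1-\pi_j^c(\lambda))/\lambda=\sum_{i<n}q_i\lambda^i$, and put $Y_j^c=\sum_{i<n}q_i\widehat\cJ^{\,i}(F^c)$. The location of the zeros gives $\sum|q_i|\le2^n$. With $\cJ$ in place of $\widehat\cJ$, the difference $\cJ^{-1}F^c-Y_j^c$ would be the matrix in \eqref{eq:class}. So, if $\varepsilon$ is small enough in terms of $n$, the Hermitian matrix $Y=\cJ^{-1}F^c$ satisfies
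\begin{equation}\label{eq:feasible}
\|Y-Y_j^c\|_{(j)}\le C_1\rho^nt_j,\qquad j=1,\ldots,m .
\end{equation}

\emph{Step 4: merging the candidates.} The Hermitian solutions of \eqref{eq:feasible} form a nonempty closed convex set, which is determined by the computed matrices. Let $Y^c$ be its unique point of least Frobenius norm. Any unitary that commutes with all the $Y_j^c$ preserves this set by conjugation, and hence commutes with $Y^c$. By the double commutant theorem, $Y^c$ lies in the unital $*$-algebra generated by the candidates.

Both $Y^c$ and $\cJ^{-1}F^c$ satisfy \eqref{eq:feasible}, so $[Y^c-\cJ^{-1}F^c]_p\le2C_1\rho^n$. Put
\[
\widehat X=X+[W(X)]_p\sum_cY^c .
\]
Lemma~\ref{lem:linear} with $Y=G$ gives $[W(X)]_p\le C[X-G]_p$ and $[X-G+\cJ^{-1}W(X)]_p\le C\varepsilon[X-G]_p$. Therefore
\[
[\widehat X-G]_p\le C(\varepsilon+N\rho^n)[X-G]_p .
\]

\emph{Step 5: returning to the ball.} Define $X_+-Z$ by clipping the eigenvalues of $\widehat X-Z$ to $[-\varepsilon,\varepsilon]$. Then $X_+\in\mathcal B$. Since $\|Z-G\|\le\varepsilon$,
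\[
s_j(\widehat X-X_+)=\max\{0,s_j(\widehat X-Z)-\varepsilon\}\le s_j(\widehat X-G).
\]
Hence $[X_+-G]_p\le2[\widehat X-G]_p$. Requiring also $\varepsilon\le\rho^n$, we get
\[
[X_+-G]_p\le C_2n\rho^n[X-G]_p .
\]
Fix $n$ with $C_2n\rho^n\le\rho'^{\,n}$, and then fix $\varepsilon$. Repeat the cycle starting from $Z$, and after each pass output the latest iterate. The starting phase and the unfinished cycle have bounded length, so they affect only $C'$.
\end{proof}

\subsection{Proof of the optimal rate}
\begin{proof}[Proof of Theorem~\ref{th:main}]
For the inputs of Proposition~\ref{prop:slow} and every $X\in\cK_\nu$,
\[
m^{-1/p}\|X-G\|_p\ge c\,(2\nu+2)^{-1/p}\bigl(ye^{-2h/p}\bigr)^\nu .
\]
The allowed values of $h$ are dense in $[0,\infty)$, and $y$ may be arbitrarily close to $e^{h-\eta(h)}$. By \eqref{eq:legendre} we can arrange $ye^{-2h/p}>\rho$. For $p\le2$ we take $d_+=d_-=1$. This proves (i).

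For (ii), we may assume $\rho<1$. By continuity there is $p'>\max\{2,p\}$ with $\rho_{p'}(L)<\rho$. Lemma~\ref{lem:admissible} and Proposition~\ref{prop:method} give a residual method with $[X_\nu-G]_{p'}\le C\rho^\nu$. Now apply \eqref{eq:weak}.
\end{proof}

\subsection{Some remarks}
\paragraph{GLT inputs and the exact symbol.}
Pad the $\nu$th slow input, of order $m_\nu$, with a block $\sqrt{ab}\,I$ up to order $(\nu+1)m_\nu$, and use $\sqrt{ab}\,I$ at all other orders. Each resulting sequence differs from $\sqrt{ab}\,I$ by matrices of vanishing relative rank. It is therefore GLT with symbol $\sqrt{ab}$, and the Toeplitz matrix of the mean symbol already lies in $\cK_0$. The lower bound loses only a factor $(\nu+1)^{-1/p}$.

Thus neither the GLT hypothesis nor this starting point improves the factor in an estimate that, like \eqref{eq:source}, holds at every matrix size. This says nothing about the gain when the size tends to infinity at fixed $\nu$.

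\paragraph{What is counted.}
We count passes and not arithmetic operations. The method of Proposition~\ref{prop:method} solves convex problems between passes, and we have not optimized its constants. Its purpose is to show that the lower bound is exact.

\section{The a.c.s.\ trade-off and the full input class}\label{sec:acs}
\subsection{Rank against norm}
An a.c.s.\ estimate involves two quantities, a relative rank and a norm. The next theorem describes how fast they can decay together.

\begin{theorem}\label{th:acs}
Let $0<L\le R$ and $\rho_2(L)<y<\gamma$, and put $x_*=\dfrac{\gamma-y}{y(1-\gamma y)}$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $x>x_*$, there are a residual method and a constant $C$ such that, for all $\nu$ and all inputs in $\cC_L$,
\begin{equation}\label{eq:split}
X_\nu-G=M_\nu+E_\nu,\qquad \rank M_\nu\le Cx^\nu m,\qquad \|E_\nu\|\le Cy^\nu .
\end{equation}
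\item If $0<x<x_*$, no averaging iteration has this property, for any $C$.
\end{enumerate}
\end{theorem}

\begin{proof}
There is a unique $h>0$ with $y=e^{h-\eta(h)}$. The equation $\gamma\cosh\eta=\cosh h$ becomes $\gamma(1+y^2e^{-2h})=y(1+e^{-2h})$, so $x_*=e^{-2h}$.

For (i), choose $0<h'<h$ with $e^{-2h'}\le x$, and define $p\in(2,\infty)$ by $\sigma_p=\eta'(h')$. Then $h'$ is the maximizer in \eqref{eq:legendre}, so $\rho_p(L)<ye^{-2h'/p}$. Lemma~\ref{lem:admissible} and Proposition~\ref{prop:method} give
\[
[X_\nu-G]_p\le C\bigl(ye^{-2h'/p}\bigr)^\nu .
\]
By \eqref{eq:weak}, $s_j(X_\nu-G)\le Cy^\nu$ for $j>e^{-2h'\nu}m$. Truncating the singular value decomposition gives \eqref{eq:split}.

For (ii), choose $h'>h$ with $e^{-2h'}$ rational and larger than $x$, and choose $y<y'<e^{h'-\eta(h')}$. Proposition~\ref{prop:slow} yields at least $e^{-2h'\nu}m/(2\nu+2)$ singular values of size at least $cy'^{\,\nu}$. Under \eqref{eq:split}, at most $Cx^\nu m$ singular values exceed $Cy^\nu$. These statements are incompatible for large $\nu$.
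\end{proof}

\subsection{Rates under the spectral bounds alone}
The inclusions $\cC_R\subseteq\cC=\cC_{2R}$ determine the exponent for $\cC$ only within a factor of about $\sqrt2$ when $R$ is large. The Karcher equation removes this gap.

\begin{theorem}\label{th:full}
For $1\le p\le2$ and every $R>0$,
\[
\lim_{\nu\to\infty}e_{\nu,p}(\cC)^{1/\nu}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \kappa=\frac R2\coth\frac R2 .
\]
For fixed $2<p<\infty$, the lower and upper limits of $-\nu^{-1}\log e_{\nu,p}(\cC)$ as $\nu\to\infty$ are both
\[
\frac{4\sqrt{2(p-1)}}{p\sqrt R}+O_p(R^{-3/2})\qquad(R\to\infty).
\]
In both cases the upper bounds on the error are obtained by residual methods.
\end{theorem}

\begin{proof}
The lower bounds on the error follow from Theorem~\ref{th:main} with $L=R$ and from \eqref{eq:asymptotic}.

\emph{The spectrum.} We show that $\cH$ has spectrum in $[1,\kappa(R)]$ for every input in $\cC$. The lower bound holds since $\psi\ge0$. We have $aG^{-1}\preceq e^{B_i}\preceq bG^{-1}$. By operator monotonicity of the logarithm, $B_i'=B_i+\log G$ satisfies $\osc B_i'\le R$. Let $\|U\|_2=1$. Since $\sum_iB_i=O$,
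\[
\frac1k\sum_i\|\ad_{B_i}U\|_2^2=\frac1k\sum_i\|\ad_{B_i'}U\|_2^2-\|\ad_{\log G}U\|_2^2\le R^2 .
\]
The function $s\mapsto\psi(\sqrt s)=\sum_{l\ge1}2s/(s+4\pi^2l^2)$ is increasing and concave. Jensen's inequality, applied to the averaged spectral measures of the $\ad_{B_i}^2$ at $U$, gives $\langle U,\cH U\rangle\le1+\psi(R)=\kappa(R)$.

\emph{The case $p\le2$.} Estimate \eqref{eq:plain} now holds on $\cC$ with $L=R$. Use $\pi^0$ when $\rho_2(R)^nu^{1/2}\le1$, and the polynomial $1$ otherwise. This shows that $\rho_2(R)^{2/p'}$ is $p'$-admissible for $\cC$ for every $p'>2$. Apply Proposition~\ref{prop:method} and \eqref{eq:weak}, and let $p'\downarrow2$.

\emph{The case $p>2$.} Put $h_*=p\log(1/\rho_p(R))$, and define $L>R$ by
\[
\kappa(L)-1=(\kappa(R)-1)\cosh h_* .
\]
Let $0<h\le h_*$ and $\delta>0$. For inputs in $\cC$, the spectrum of $\cP_L$ lies in
\[
[1-2/\cosh h_*,\,1]\subseteq[-1/\cosh h,\,1].
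\]
Let $0\le\sigma\le1$ and $\vartheta=\arccos\sigma$. Since $\sinh\sigma g\le\sigma\sinh g$ for $g\ge0$, formula \eqref{eq:supportOmega} shows that $\Omega_\sigma$ lies in the sector
\[
\Sigma_\sigma=\{\omega:\re(e^{\pm\ii\vartheta}\omega)\le\sigma\}.
\]
This sector is invariant under dilations with center $1$, and $\cP_L-I$ is a positive multiple of $\cP_{2R}-I$. Lemma~\ref{lem:range} for $\cC_{2R}=\cC$ therefore gives \eqref{eq:resolvent} for $\cP_L$ on all of $\cC$, with $\Sigma_\sigma$ in place of $\Omega_\sigma$.

We repeat the Cauchy integral of Lemma~\ref{lem:chebyshev} on another contour. In the right half-plane we take the arc
\[
z(\sigma\sinh h+\delta,\ \arccos\sigma),\qquad 0\le\sigma\le1,
\]
and its complex conjugate. By \eqref{eq:support} and compactness, its point with parameter $\sigma$ has distance from $\Sigma_\sigma$ bounded below. If $\rank U\le e^{2hn}j$, the integrand there has $\|\cdot\|_{(j)}$-norm at most
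\[
Ce^{(\sigma\sinh h+\delta)n}e^{(1-\sigma)hn}\|U\|\le Ce^{(\sinh h+\delta)n}\|U\|.
\]
We close the contour with the left half of $E(\delta)$, which avoids $[-1/\cosh h,1]$. There, self-adjointness and \eqref{eq:holder} with $r=2$ give the bound $Ce^{(h+\delta)n}\|U\|$.

Since $p\log(1/\rho_p(L))\le h_*$, Lemma~\ref{lem:admissible} applies to $\cS=\cC$ with $\mu=\sinh h_*-h_*$. The threshold $e^\mu\rho_p(L)$ depends continuously on $p$. Whenever it is less than one, we apply Proposition~\ref{prop:method} and \eqref{eq:weak} at indices $p'\downarrow p$ and obtain
\[
\limsup_{\nu\to\infty}e_{\nu,p}(\cC)^{1/\nu}\le e^\mu\rho_p(L).
\]
As $R\to\infty$, we have $h_*=O_p(R^{-1/2})$. Thus $\mu=O_p(R^{-3/2})$ and $\kappa(L)=R/2+O_p(1)$. By \eqref{eq:asymptotic}, the threshold is less than one for large $R$, and minus its logarithm has the stated expansion.
\end{proof}

\section{Conclusions}\label{sec:end}
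For averaging iterations on $\cC_L$ with $L\le R$, we have found the optimal dimension-independent factor in every normalized Schatten norm of finite index, and the optimal a.c.s.\ trade-off. On the full class of \cite{FLST}, the optimal factor is known exactly for $p\le2$, and its exponent is known with the sharp leading constant for fixed $p>2$. Three questions remain open.
\begin{itemize}
\item Is the optimal factor on $\cC$ exactly $\rho_p(R)$ for all $p>2$ and all $R$?
\item For $p>2$, the number of inputs in our examples depends on $p$, $L$ and on how closely $\rho_p(L)$ is approached. What is the optimal factor for a prescribed $k$?
\item Can the same factor be reached with one residual evaluation per pass?
\end{itemize}

\end{document}
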